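# A SHORT PROOF OF ASYMPTOTIC NORMALITY FOR RECURSIVE ESTIMATION FROM INCOMPLETE DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An elementary proof is given of Titterington's limit theorem for the recursive estimation of a scalar parameter from independent, identically distributed incomplete observations. The theorem requires continuity, definiteness and boundedness conditions, and that the data retain more than half of the complete-data information. A single pathwise inequality yields both strong consistency and a linear approximation. No martingale limit theorem, stopping time or result on stochastic approximation is used. We assume that the estimates do not accumulate at a finite endpoint excluded from the parameter interval. This is automatic on the real line or under truncation, and we show that it is necessary.

AMS Subject Classifications: 62F12, 62L12, 62L20.

Key Words: Asymptotic Normality, stochastic approximation, recursive estimation, incomplete data, EM algorithm.

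## SIGNIFICANCE AND EXPLANATION

When observations are censored or partly missing, an estimate can be updated cheaply by scaling each correction as though the observation had been complete. The accuracy of this method is usually established by combining two general theories, one for convergence and one for the distribution of the error.

Here both questions are settled by comparing the error with one explicit weighted sum. The calculation uses only first and second moments and a product of characteristic functions.

## 1. INTRODUCTION

Let $S(y,\theta)$ be the score of an incomplete observation, $I(\theta)$ its Fisher information, and $I_c(\theta)$ the information in a complete observation. Titterington (1982) proposed the procedure

$$\tilde\theta_{k+1}=\tilde\theta_k+\{kI_c(\tilde\theta_k)\}^{-1}S(y_{k+1},\tilde\theta_k),\qquad k=1,2,\ldots. \tag{1}$$

His Theorem 1, which is our subject, concerns a scalar parameter with true value $\theta_0$. It asserts that $\sqrt k(\tilde\theta_k-\theta_0)$ is asymptotically Normal under regularity conditions, provided $2I(\theta_0)>I_c(\theta_0)$.

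Titterington takes the result from Sacks (1958) and Fabian (1968). The shortest complete argument previously known to us has two parts. Consistency comes from supermartingale convergence, as in Gladyshev (1965). Fabian's method then freezes the random slope of the recursion, using Egorov's theorem, and analyses a recursion for characteristic functions, using the lemma of Chung (1954). Renlund (2011) gives a full scalar account of this second part. Zhang (2016) also starts from consistency, and uses estimates of random products and the martingale central limit theorem.

We reverse the order. The linear approximation is introduced first, and consistency follows from the inequality that controls its error. A simple case suggests which approximation to take.

**Example 1.1. A Normal mean with missing values**

Suppose each $N(\theta,1)$ observation is recorded, independently, with probability $p$. Then $I=p$ and $I_c=1$. The error in (1) satisfies $u_{k+1}=(1-p/k)u_k+e_k/k$, with uncorrelated $e_k$. This suggests the sum $k^{-p}\sum_{j\le k}j^{p-1}e_j$, whose variance is of order $1/k$ when $p>\frac12$.

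The ingredients have precedents. Weighted sums of this kind go back to Sacks (1958). The subtraction behind our inequality (8) belongs to Fabian's method, where it is made after consistency is known; see Renlund (2011, equation (2.16)). Karandikar, Rao and Vidyasagar (2025) obtain consistency from an auxiliary linear recursion, under a global contraction condition. Approximation by sums of independent variables appears in Kersting (1977); see also Sharia (2007). What we contribute is the arrangement of these ideas, in which neither a separate convergence theorem nor a central limit theorem for dependent variables is needed.

The whole proof is in Section 2 and does not depend on the later sections.

## 2. THE RECURSIVE PROCEDURE AND ITS LIMIT

Let $\Theta\subset\mathbf R$ be an interval with $\theta_0$ in its interior. Let $y_1,y_2,\ldots$ be independent with density $g(y|\theta_0)$, and write $E$ for $E_{\theta_0}$. As in Titterington (1982), $\log g(y|\theta)$ is twice differentiable in $\theta$, with first derivative $S(y,\theta)$, and

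$$E_\theta S(y,\theta)=0,\qquad I(\theta)=E_\theta S(y,\theta)^2=-E_\theta\,\partial S(y,\theta)/\partial\theta .$$

We take $0<I_c<\infty$, fix $\tilde\theta_1$, and suppose that the iterates lie in $\Theta$. The conditions are these.

**(C1) Continuity.**

(i) $E\{S(y,\delta)-S(y,\theta_0)\}^2\to0$ as $\delta\to\theta_0$.

(ii) $I$ and $I_c$ are continuous.

**(C2) Definiteness.** $(\delta-\theta_0)\,ES(y,\delta)<0$ for $\delta\ne\theta_0$.

**(C3) Boundedness.** $E\{S(y,\delta)/I_c(\delta)\}^2\le C\{1+(\delta-\theta_0)^2\}$ for all $\delta$.

**(C4) Confinement.** Almost surely, $\{\tilde\theta_k\}$ has no finite limit point outside $\Theta$.

The first three are Titterington's conditions, written for (1). He states (C1)(ii) at the true value, which is arbitrary. Continuity of $I$ is needed only to ensure that

$$ES(y,\delta)/(\delta-\theta_0)\to-I(\theta_0)\qquad(\delta\to\theta_0). \tag{2}$$

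This is immediate if one may differentiate under the expectation. At the end of the section we derive it from (C1) without that interchange.

Condition (C4) makes precise his requirement that the estimates be kept within $\Theta$. It holds automatically if $\Theta$ is closed, in particular if $\Theta=\mathbf R$. It also holds for the *truncated* procedure, of the kind he recommends, which moves each iterate to the nearest point of a closed interval $K\subset\Theta$ having $\theta_0$ in its interior. Merely requiring $\tilde\theta_k\in\Theta$ is not enough, as Example 3.2 shows. By the last part of the theorem, however, (C4) excludes no case in which the asserted limit is correct.

**Theorem 1.** *Suppose (C1)–(C3) hold and $a=I(\theta_0)/I_c(\theta_0)>\frac12$. Given (C4), $\tilde\theta_k\to\theta_0$ almost surely and*

$$\sqrt k\,(\tilde\theta_k-\theta_0)\to N\!\left(0,\ \frac{I_c(\theta_0)^{-2}I(\theta_0)}{2a-1}\right) \tag{3}$$

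*in distribution. The same is true of the truncated procedure, for which (C1)–(C3) are needed only on $K$. Conversely, (3) implies (C4).*

**Proof:** Put $H(y,\delta)=S(y,\delta)/I_c(\delta)$ and define $\alpha$ by

$$EH(y,\delta)=-\alpha(\delta)(\delta-\theta_0),\qquad \alpha(\theta_0)=a .$$

By (C2), $\alpha$ is positive. It is continuous at $\theta_0$ by (2), and elsewhere because $H$ is continuous in $\delta$ and, by (C3), locally uniformly integrable. It is also bounded, since (C3) bounds it outside any neighbourhood of $\theta_0$.

With $u_k=\tilde\theta_k-\theta_0$, $a_k=\alpha(\tilde\theta_k)$ and $e_k=H(y_{k+1},\tilde\theta_k)+a_ku_k$, recursion (1) reads

$$u_{k+1}=(1-a_k/k)u_k+e_k/k . \tag{4}$$

Each $e_k$ has mean zero given $y_1,\ldots,y_k$. Squaring $u_{k+1}=u_k+H(y_{k+1},\tilde\theta_k)/k$ and using (C2) and (C3) gives

$$1+Eu_{k+1}^2\le(1+Ck^{-2})(1+Eu_k^2). \tag{5}$$

Thus $Eu_k^2$ is bounded and, by (C3), the $e_k$ are uncorrelated with bounded variances.

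*Step 1: the weighted sum.* Define $z_1=0$ and $z_{k+1}=k^{-a}\sum_{j=1}^k j^{a-1}e_j$. Then

$$z_{k+1}=(1-c_k/k)z_k+e_k/k,\qquad c_k=k\{1-(1-1/k)^a\}\to a. \tag{6}$$

Since $2a>1$, we have $Ez_k^2=O(k^{-1})$. By (6), $E(z_{k+1}-z_k)^2=O(k^{-2})$. By the Cauchy–Schwarz inequality, both $|z_k|/k$ and $|z_{k+1}^2-z_k^2|$ therefore have expectation $O(k^{-3/2})$, so both are almost surely summable. The second sum shows that $z_k^2$ converges, and the first that its limit is zero. Hence, almost surely,

$$\sum_k|z_k|/k<\infty\qquad\text{and}\qquad z_k\to0. \tag{7}$$

*Step 2: consistency.* Let $d_k=|u_k-z_k|$. When (6) is subtracted from (4) the noise cancels, leaving, for all large $k$,

$$d_{k+1}\le(1-a_k/k)\,d_k+|a_k-c_k|\,|z_k|/k . \tag{8}$$

Fix a sample path on which (7) and (C4) hold. The last term of (8), say $s_k$, is summable, and the nonnegative sequence $d_k+\sum_{j\ge k}s_j$ eventually decreases by at least $a_kd_k/k$ at step $k$. So $d_k$ converges and $\sum a_kd_k/k<\infty$.

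In particular the iterates are bounded. By (C4) they lie in a compact subset of $\Theta$, whence $\inf a_k>0$. Thus $\sum d_k/k<\infty$, and the limit of $d_k$ must be zero. It follows that $u_k\to0$ and $a_k\to a$.

*Step 3: the same inequality gives the rate.* Fix $b\in(\frac12,a)$ and $\epsilon>0$. Since $a_k$ and $c_k$ both tend to $a$, and $(1-b/k)(k+1)^b\le k^b$, inequality (8) gives

$$(k+1)^bd_{k+1}\le k^bd_k+\epsilon k^{b-1}|z_k|$$

for all large $k$, almost surely. Summing, we obtain a finite random variable $R$ such that

$$n^bd_n\le R+\epsilon\sum_{k<n}k^{b-1}|z_k|\qquad\text{for all }n.$$

The sum has expectation at most $Bn^{b-1/2}$, where $B$ does not depend on $n$ or $\epsilon$. By Markov's inequality, $\limsup_n P(\sqrt n\,d_n>2t)\le\epsilon B/t$ for every $t>0$. As $\epsilon$ is arbitrary, $\sqrt n\,d_n\to0$ in probability.

*Step 4: the Normal limit.* It remains to consider $\sqrt n\,z_{n+1}=\sum_{k\le n}w_{nk}e_k$, where

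$$w_{nk}=n^{1/2-a}k^{a-1},\qquad \max_{k\le n}w_{nk}\to0,\qquad\sum_{k\le n}w_{nk}^2\to\frac1{2a-1}. \tag{9}$$

The variables $\xi_k=H(y_{k+1},\theta_0)$ are independent and identically distributed, with mean zero and variance $\sigma^2=I(\theta_0)/I_c(\theta_0)^2$. The variables $\eta_k=(e_k-\xi_k)1\{|u_k|\le1\}$ have conditional mean zero, so are uncorrelated, and

$$E\eta_k^2\le E\big[\rho(\tilde\theta_k)1\{|u_k|\le1\}\big],\qquad\text{where }\rho(\delta)=E\{H(y,\delta)-H(y,\theta_0)\}^2 .$$

The quantity in square brackets is bounded, by (C3), and tends to zero almost surely, by (C1) and Step 2. Hence $E\eta_k^2\to0$, and (9) gives $\sum_k w_{nk}\eta_k\to0$ in mean square.

Almost surely $e_k=\xi_k+\eta_k$ for all but finitely many $k$, and by (9) the exceptional terms are negligible. Therefore

$$\sqrt n\,u_{n+1}=\sum_{k\le n}w_{nk}\xi_k+o_p(1).$$

The characteristic function $\varphi$ of $\xi_k$ satisfies $\log\varphi(s)=-\frac12\sigma^2s^2+o(s^2)$ as $s\to0$. By (9),

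$$\prod_{k\le n}\varphi(tw_{nk})\to\exp\{-\tfrac12t^2\sigma^2/(2a-1)\},$$

which proves (3).

*Truncation.* The recursion was used only through (5) and (8), and truncation cannot increase the distance to a point of $K$. Taking that point to be $\theta_0$ preserves (5). Taking it to be $\theta_0+z_{k+1}$, which by (7) eventually lies in $K$, preserves (8).

*The converse.* Step 2 shows, without (C4), that $d_k$ converges almost surely, and hence so does $|u_k|$. If (3) holds the limit is zero, which implies (C4). ∎

**Verification of (2).** This is the standard argument for differentiability in quadratic mean; compare van der Vaart (1998, Lemma 7.6). Take $\theta_0=0$ and put $r_\delta=g(\cdot|\delta)^{1/2}$, so that $r'_\delta=\frac12S(\cdot,\delta)r_\delta$.

As $\delta\to0$, we have $r'_\delta\to r'_0$ pointwise, and the squared $L^2$ norms $I(\delta)/4$ converge to $I(0)/4$. Hence $r'_\delta\to r'_0$ in $L^2$ and, by averaging, $(r_\delta-r_0)/\delta\to r'_0$ in $L^2$. With (C1)(i) we also have $S(\cdot,\delta)(r_\delta+r_0)\to4r'_0$ in $L^2$. Since $E_\delta S(y,\delta)=0$,

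$$\frac{ES(y,\delta)}{\delta}=-\int S(y,\delta)(r_\delta+r_0)\,\frac{r_\delta-r_0}{\delta}\,dy\ \to\ -4\int (r'_0)^2dy=-I(0).\qquad∎$$

The version of (1) with $k+1$ in place of $k$ in the gain, started at $k=0$, is covered by relabelling.

## 3. TWO EXAMPLES

**Example 3.1. Exponential lifetimes censored at $t_0$**

For lifetimes $x$ with mean $\theta\in(0,\infty)$,

$$I_c(\theta)=\theta^{-2},\qquad I(\theta)=(1-e^{-t_0/\theta})\theta^{-2},\qquad H(y,\delta)=\min(x,t_0)-\delta1\{x<t_0\}.$$

The iterates stay positive and (C1)–(C3) hold, with $\alpha$ equal to the constant $p=1-e^{-t_0/\theta_0}$. The proof used (C4) only to obtain $\inf a_k>0$, so no truncation is needed. For $p>\frac12$, (3) holds with variance $p\theta_0^2/(2p-1)$.

**Example 3.2. Escape to an endpoint**

We show that (C4) does not follow from the other conditions. Let $\Theta=(0,\infty)$ and let $y>0$ have hazard function

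$$\lambda(t,\theta)=t\{M+(1-t/\theta)_+^3\},$$

where $M>0$ is chosen below. With $\chi(v)=3v^2(1-v)_+^2$,

$$S(y,\delta)=\frac{\chi(y/\delta)}{\lambda(y,\delta)}-\int_0^y\chi(t/\delta)\,dt .$$

Both $S$ and $\partial S/\partial\delta$ are bounded in $y$, locally uniformly in $\delta$. This gives the standing assumptions and (C1)(i).

The first term of $S$ lies in $[0,3/(M\delta)]$. It vanishes unless $y<\delta$, an event of probability at most $(M+1)\delta^2/2$. The integral is at most $\delta/10$, with equality for $y\ge\delta$. Thus (C3) holds whenever $I_c$ is constant. Also

$$ES(y,\delta)=\int_0^\delta\chi(t/\delta)\left\{\frac{\lambda(t,\theta_0)}{\lambda(t,\delta)}-1\right\}P(y>t)\,dt$$

has the sign of $\theta_0-\delta$, which is (C2). Differentiating at the true value gives

$$I(\theta)=\int_0^1\frac{\chi(v)^2}{v\{M+(1-v)^3\}}\,P_\theta(y>\theta v)\,dv .$$

So $I$ is smooth and lies strictly below its limit $I(0+)$. That limit decreases continuously from $9/20$ to $0$ as $M$ increases, and we choose $M$ to make it $1/8$.

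Let the complete observation consist of $y$ and an independent $N(\mu(\theta),1)$ variable, where $\mu'=(1/8-I)^{1/2}$. Then $I_c\equiv1/8$, conditions (C1)–(C3) hold, and $a>\frac12$ for small $\theta_0$.

Now $\tilde\theta_{k+1}\ge(1-0.8/k)\tilde\theta_k>0$, with equality in the first inequality when $y_{k+1}\ge\tilde\theta_k$. Put $t_k=\tilde\theta_1\prod_{j<k}(1-0.8/j)=O(k^{-0.8})$. The event that $y_{k+1}\ge t_k$ for every $k$ has probability at least

$$\exp\{-\tfrac12(M+1)\textstyle\sum_k t_k^2\}>0 ,$$

and on it $\tilde\theta_k=t_k\to0$. The iterates never leave $\Theta$, yet (3) fails.

## 4. THE LINK WITH THE EM ALGORITHM

Titterington's remaining two theorems motivate (1). His Theorem 2 is an approximation stated without an error term, and his Theorem 3 gives a case in which it is exact. For completeness we record one precise reading of them, in which $\theta$ may be a vector. Cappé and Moulines (2009) prove a comparable expansion for their on-line EM algorithm.

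Let $f(x|\theta)$ be the complete-data density and put

$$q(\theta|\theta',y)=E_{\theta'}\{\log f(x|\theta)\mid y\},\qquad J(y,\theta,\theta')=-\nabla_\theta^2q(\theta|\theta',y).$$

Starting from $\hat\theta_0$, let $\hat\theta_k$ be an interior maximizer of $L_k(\theta)=\sum_{j=1}^kq(\theta|\hat\theta_{j-1},y_j)$.

**Theorem 2.** *Suppose that $\nabla_\theta q=S(y,\theta')$ at $\theta=\theta'$, and that $I_c$ is continuous and nonsingular.*

*(i) Suppose also that $J$ is continuous in $(\theta,\theta')$, is dominated near $(\theta_0,\theta_0)$ by an integrable function of $y$, and satisfies $EJ(y,\theta_0,\theta_0)=I_c(\theta_0)$. Then, almost surely on the event $\hat\theta_k\to\theta_0$,*

$$\hat\theta_{k+1}=\hat\theta_k+\big[(k+1)\{I_c(\hat\theta_k)+o(1)\}\big]^{-1}S(y_{k+1},\hat\theta_k). \tag{10}$$

*(ii) If $f$ is an exponential family parametrized by the mean of its sufficient statistic $T$, then (10) holds exactly, without the $o(1)$.*

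**Proof:** Write $\Delta_k=\hat\theta_{k+1}-\hat\theta_k$.

(i) The gradient of $L_{k+1}$ equals $S(y_{k+1},\hat\theta_k)$ at $\hat\theta_k$ and vanishes at $\hat\theta_{k+1}$. Hence, for large $k$,

$$S(y_{k+1},\hat\theta_k)=\Big\{\sum_{j=1}^{k+1}\int_0^1J(y_j,\hat\theta_k+s\Delta_k,\hat\theta_{j-1})\,ds\Big\}\Delta_k .$$

Let $\omega_r(y)$ be the oscillation of $J(y,\cdot,\cdot)$ within distance $r$ of $(\theta_0,\theta_0)$. Apart from finitely many terms, which stay bounded, the $j$th term is within $\omega_r(y_j)$ of $J(y_j,\theta_0,\theta_0)$. Since $E\omega_r\to0$ as $r\to0$, the strong law of large numbers shows that the sum is $(k+1)\{I_c(\theta_0)+o(1)\}$.

(ii) This is essentially Titterington's calculation. Put $T_j=E_{\hat\theta_{j-1}}(T\mid y_j)$. Then $\nabla L_k(\theta)=I_c(\theta)\sum_{j\le k}(T_j-\theta)$, so $\hat\theta_k$ is the average of $T_1,\ldots,T_k$. Consequently

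$$(k+1)\Delta_k=T_{k+1}-\hat\theta_k=I_c(\hat\theta_k)^{-1}S(y_{k+1},\hat\theta_k).\qquad∎$$

## 5. DISCUSSION

The proof of Theorem 1 makes three savings over the route described in Section 1.

(i) The forcing term in (8) is summable before anything is known about consistency. Convergence of a monotone numerical sequence therefore replaces supermartingale convergence.

(ii) The random time after which $a_k$ is close to $a$ affects only $R$, whose expectation is never taken. No stopped or modified recursion is needed, nor Egorov's theorem, nor Chung's lemma.

(iii) Condition (C1)(i) lets us evaluate the noise at $\theta_0$. The characteristic function then factorizes, and there is no conditional Lindeberg condition to check.

The third saving relies on the observations being independent and identically distributed. Fabian's general theorem also covers vector parameters, martingale noise and other gain sequences, and we do not claim to replace it in that generality. Nor do we treat the slower gains that Titterington discusses, after his Theorem 1, for the case $2I(\theta_0)<I_c(\theta_0)$. For finite-sample bounds, which our argument does not provide, see Kong and Srikant (2026).
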